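\documentclass{siamltex}
\usepackage{amsmath,amssymb}
\title{A Short Proof of the Boman--Hendrickson--Vavasis Factorization
of Scalar Elliptic Finite Element Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand\Q{{\mathcal Q}}
\newcommand\R{{\mathbb R}}
\newcommand\T{{\mathcal T}}
\newcommand\Diag{\operatorname{diag}}
\newtheorem{assumption}{Assumption}

\begin{document}
\maketitle

\begin{abstract}
We consider the stiffness matrix of a scalar elliptic problem with positive
conductivity, discretized by simplicial isoparametric elements of degree $p$
and a quadrature rule that has positive weights and is exact to degree $2p-2$.
Boman, Hendrickson and Vavasis gave two factorizations of this matrix which
show that it is approximated by a diagonally dominant matrix. The quality of
the approximation depends only on the degree, the quadrature rule, the element
shapes and the variation of the conductivity within elements. We give a simpler
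proof of their theorem, with the same hypotheses and constants. We diagonalize
the matrix that carries the geometry and the coefficients of an element. The
singular value bounds in the theorem then hold automatically, and the only
estimate left is a comparison of two entries of a diagonal matrix.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Symmetric diagonally dominant linear systems can be solved in nearly linear
time \cite{ST}, but the finite element stiffness matrix $K$ of the equation
$\nabla\cdot(\theta\nabla u)=-f$ is usually not diagonally dominant. Boman,
Hendrickson and Vavasis \cite{BHV} connected the two classes of matrices. They
treat simplicial isoparametric elements of degree $p$, a scalar conductivity
$\theta>0$, and quadrature that has positive weights and is exact to degree
$2p-2$. Their main theorem states that
\[
K=A^TJ^TDJA=A^T\bar D^{1/2}H\bar D^{1/2}A,
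\]
where $A$ is an incidence matrix, $D$ and $\bar D$ are positive diagonal, and
$J$ and $H$ satisfy explicit conditioning bounds that do not involve the number
or the sizes of the elements. Consequently the diagonally dominant matrix
$A^T\bar DA$ can serve as a preconditioner for $K$. We give a simpler proof of
this theorem, which is restated in full as Theorem~\ref{thm:main}.

The simplification comes from a different choice of $J$ and $D$. In \cite{BHV}
the data of an element are divided between these two factors. The inverse
Jacobians, suitably rescaled, go into $J$, and everything else goes into $D$.
The singular values of $J$ must then be estimated from above and below. To reach
$H$, a second rescaled matrix is introduced, and its singular values are
estimated from above and below as well.

We instead keep all the data of element $t$ in one positive definite matrix
$C_t$ and diagonalize it. The eigenvalues go into $D$ and the eigenvectors into
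$J$. Each block of $J$ is then an orthogonal matrix times a fixed reference
matrix, so there is nothing to estimate about $J$. It remains only to compare
two eigenvalues of $C_t$. Each is a product of four numbers, and the four
quotients give the four problem-dependent factors in the bound on $\kappa(H)$.
The whole proof consists of Lemma~\ref{lem:S} and the short
Sections~\ref{sec:first} and~\ref{sec:second}. It uses only Lagrange
interpolation and the spectral theorem.

Several ingredients are taken from earlier work. The matrix $A$, the reference
matrix $S$ and the argument that $S$ has full rank come from \cite{BHV}. Our
starting identity \eqref{KC} is a regrouping of their Lemma~6.1, and it is a
form of the operator decomposition used in matrix-free finite element codes
\cite{MFEM}. Comparing an element with the reference element through the
singular values of the Jacobian is the classical scaling argument
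\cite{Ciarlet}. Eigendecompositions have been used before to put element
matrices in factored form \cite[\S3]{AT}. Our contribution is the observation
that diagonalizing $C_t$ yields both factorizations from a single estimate.

Elementwise approximation by diagonally dominant matrices appears already in
Gustafsson \cite{Gus}. Avron, Chen, Shklarski and Toledo \cite{ACST} construct
nearly optimal approximations of this kind algebraically, and show that a
well-conditioned element matrix always has a good one. As noted in
\cite[\S9]{BHV}, their theory does not supply the bound in terms of the mesh.
We know of no earlier proof of the full theorem other than the original one.

In Section~\ref{sec:precond} we check that our proof also covers the exact
preconditioner proposed in \cite{BHV}, and we sharpen the bound slightly.

\section{Support theory}
\label{sec:support}

We abbreviate ``symmetric positive definite'' to SPD. Norms are Euclidean or
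spectral, and $\kappa(H)=\lambda_{\max}(H)/\lambda_{\min}(H)$ for an SPD matrix
$H$. Let $B$ and $B'$ be nonzero symmetric positive semidefinite matrices with a
common null space. The \emph{support number} $\sigma(B,B')$ is the maximum of
$x^TBx/x^TB'x$ over $x$ outside that null space, and
$\kappa(B,B')=\sigma(B,B')\sigma(B',B)$ measures how well one matrix
preconditions the other \cite{BH}.

If $H$ is SPD and $V\ne0$, then $x^TVHV^Tx$ lies between
$\lambda_{\min}(H)\|V^Tx\|^2$ and $\lambda_{\max}(H)\|V^Tx\|^2$. Hence
\begin{equation}
\kappa(VHV^T,VV^T)\le\kappa(H).
\label{support}
\end{equation}
This observation \cite[Theorem~2.3]{BHV} explains the purpose of the main
theorem but is not used in its proof.

\section{Finite element analysis}
\label{sec:fem}

The setting is that of \cite{BHV}, whose notation we largely keep. The equation
$\nabla\cdot(\theta\nabla u)=-f$ is posed on a bounded domain in $\R^d$, with
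Dirichlet conditions on part of the boundary and Neumann conditions on the rest.

Let $T_0$ be the unit simplex in $\R^d$, and fix a degree $p\ge1$. Let
$z_1,\ldots,z_l$ be the points of $T_0$ whose coordinates are multiples of
$1/p$. The \emph{shape functions} $N_1,\ldots,N_l$ are the Lagrange basis for
these points: $N_\mu(z_\nu)$ is $1$ if $\mu=\nu$ and $0$ otherwise, and every
polynomial $U$ of degree at most $p$ equals $\sum_\mu U(z_\mu)N_\mu$.

The mesh $\T$ consists of $m$ elements $\phi_t(T_0)$, where each
$\phi_t:T_0\to\R^d$ is a polynomial map of degree at most $p$.

\begin{assumption}
\label{as:theta}
The conductivity $\theta$ is positive on every element.
\end{assumption}

\begin{assumption}
\label{as:phi}
Each $\phi_t$ is injective, and its Jacobian $\nabla\phi_t$ has positive
determinant throughout $T_0$.
\end{assumption}

The distinct points among the $\phi_t(z_\mu)$ are the \emph{nodes}
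$w_1,\ldots,w_{n'}$, numbered so that the Dirichlet nodes are those with index
greater than $n$. The local-to-global map $LG$ is defined by
$w_{LG(t,\mu)}=\phi_t(z_\mu)$. The \emph{basis function} $\pi_i$ is given on
element $t$ by
\begin{equation}
\pi_i\circ\phi_t=
\begin{cases}
N_\mu & \text{if } LG(t,\mu)=i,\\
0 & \text{if there is no such } \mu.
\end{cases}
\label{basis}
\end{equation}

A quadrature rule $\Q$ has \emph{Gauss points} $r_1,\ldots,r_q$ in the interior
of $T_0$ and weights $\omega_1,\ldots,\omega_q$. Write
\[
F_{tk}=\nabla\phi_t(r_k),\qquad \theta_{tk}=\theta(\phi_t(r_k)).
\]
The \emph{stiffness matrix} $K$ is the $n\times n$ matrix obtained by pulling
$\int\theta\,\nabla\pi_i\cdot\nabla\pi_j$ back to $T_0$ on each element and
applying $\Q$:
\begin{equation}
K(i,j)=\sum_{t=1}^m\sum_{k=1}^q\omega_k\theta_{tk}\det(F_{tk})\,
\bigl(F_{tk}^{-T}\nabla(\pi_i\circ\phi_t)(r_k)\bigr)\cdot
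\bigl(F_{tk}^{-T}\nabla(\pi_j\circ\phi_t)(r_k)\bigr).
\label{Kdef}
\end{equation}
This is the definition in \cite[(3.7)]{BHV}, with the chain rule written out.

\section{Condition numbers and assumptions}
\label{sec:cond}

Let $m_\Q=\min_k\omega_k$ and $M_\Q=\max_k\omega_k$. The remaining two
assumptions concern the quadrature rule.

\begin{assumption}
\label{as:weights}
All weights are positive, so that $m_\Q>0$.
\end{assumption}

\begin{assumption}
\label{as:exact}
The rule $\Q$ integrates every polynomial of degree at most $2p-2$ exactly over
$T_0$.
\end{assumption}

Define the $dq\times(l-1)$ matrix
\[
S=\begin{pmatrix}
\nabla N_2(r_1)&\cdots&\nabla N_l(r_1)\\
\vdots&&\vdots\\
\nabla N_2(r_q)&\cdots&\nabla N_l(r_q)
\end{pmatrix},
\]
and let $\sigma_{\Q,p}$ and $\tau_{\Q,p}$ be its largest and smallest singular
values, that is, the maximum and minimum of $\|Sv\|$ over unit vectors $v$. For
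a function $U$ on $T_0$, let $\Delta U\in\R^{l-1}$ be the vector of differences
$U(z_\mu)-U(z_1)$, $\mu=2,\ldots,l$. The matrix $S$ converts differences into
gradients. (Semicolons denote vertical stacking.)

\begin{lemma}
\label{lem:S}
For every polynomial $U$ of degree at most $p$,
\begin{equation}
S\,\Delta U=\bigl(\nabla U(r_1);\ldots;\nabla U(r_q)\bigr).
\label{SDelta}
\end{equation}
Under Assumption~$\ref{as:exact}$, $\tau_{\Q,p}>0$.
\end{lemma}

\begin{proof}
Interpolation gives $U-U(z_1)=\sum_{\mu\ge2}(U(z_\mu)-U(z_1))N_\mu$, and taking
gradients gives \eqref{SDelta}. Every $v\in\R^{l-1}$ equals $\Delta U$ for some
such $U$. If $Sv=0$, then
$\int_{T_0}\|\nabla U\|^2=\sum_k\omega_k\|\nabla U(r_k)\|^2=0$, so $U$ is
constant and $v=0$.
\end{proof}

Finally, put $\alpha_t=\max_k\|F_{tk}^{-1}\|$ and $\beta_t=\max_k\|F_{tk}\|$.
Every singular value of $F_{tk}$ thus lies in $[1/\alpha_t,\beta_t]$. The mesh
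and the conductivity enter the theorem through
\[
\kappa_1(\T)=\max_t\alpha_t\beta_t,\qquad
\kappa_2(\T)=\max_{t,k,k'}\frac{\det F_{tk}}{\det F_{tk'}},\qquad
\hat\theta(\T)=\max_{t,k,k'}\frac{\theta_{tk}}{\theta_{tk'}}.
\]
All three are at least $1$, and each compares quantities within a single element
only.

\section{The matrix approximation}
\label{sec:approx}

The following is \cite[Theorem~5.1]{BHV}, except that the original has
inequalities where \eqref{Jbounds} has equalities.

\begin{theorem}
\label{thm:main}
Under Assumptions~$\ref{as:theta}$--$\ref{as:exact}$, the matrix \eqref{Kdef}
has a factorization $K=A^TJ^TDJA$ with the following properties.
\begin{itemize}
\item The $(l-1)m\times n$ matrix $A$ is a reduced node-arc incidence matrix of
a multigraph.
\item The $dqm\times(l-1)m$ matrix $J$ satisfies
\begin{equation}
\sigma_{\max}(J)=\sigma_{\Q,p},\qquad
\sigma_{\min}(J)=\tau_{\Q,p}\ge\tau_{\Q,p}/\kappa_1(\T).
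\label{Jbounds}
\end{equation}
\item The $dqm\times dqm$ matrix $D$ is diagonal and positive definite.
\end{itemize}
Moreover, $J^TDJ=\bar D^{1/2}H\bar D^{1/2}$ for SPD matrices $\bar D$ and $H$ of
order $(l-1)m$, where $\bar D$ is diagonal and
\begin{equation}
\kappa(H)\le\hat\theta(\T)\kappa_1(\T)^2\kappa_2(\T)\cdot
\frac{M_\Q\sigma_{\Q,p}^2}{m_\Q\tau_{\Q,p}^2}.
\label{Hbound}
\end{equation}
\end{theorem}

Here \emph{reduced} means that the columns of the Dirichlet nodes are deleted.
Thus $\bar K=A^T\bar DA$ is a principal submatrix of a weighted graph Laplacian
and is diagonally dominant. By \eqref{support} with $V=A^T\bar D^{1/2}$, the
right-hand side of \eqref{Hbound} also bounds $\kappa(K,\bar K)$. The next two
sections prove the theorem.

\section{The first factorization}
\label{sec:first}

Let $A_t$ be the $(l-1)\times n$ matrix whose $i$th column is
$\Delta(\pi_i\circ\phi_t)$, and let $A=(A_1;\ldots;A_m)$. By \eqref{basis}, row
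$\mu-1$ of $A_t$ has $+1$ in column $LG(t,\mu)$ and $-1$ in column $LG(t,1)$,
whenever these columns are present, and zeros elsewhere. So $A$ is the reduced
incidence matrix of the multigraph that joins the first node of each element to
its other nodes.

By \eqref{SDelta}, the $i$th column of $SA_t$ lists the gradients of
$\pi_i\circ\phi_t$ at the Gauss points. Definition \eqref{Kdef} therefore reads
\begin{equation}
K=\sum_{t=1}^m(SA_t)^TC_t(SA_t),\qquad
C_t=\Diag\bigl(\omega_k\theta_{tk}\det(F_{tk})\,F_{tk}^{-1}F_{tk}^{-T}\bigr)_{k=1}^q.
\label{KC}
\end{equation}
The block diagonal matrix $C_t$ is SPD by
Assumptions~\ref{as:theta}--\ref{as:weights}. Write $C_t=E_t^TD_tE_t$ with $E_t$
orthogonal and $D_t$ positive diagonal, and set
\[
J_t=E_tS,\qquad J=\Diag(J_1,\ldots,J_m),\qquad D=\Diag(D_1,\ldots,D_m).
\]
Then \eqref{KC} says that $K=A^TJ^TDJA$. Since $E_t$ is orthogonal, every $J_t$
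has the same singular values as $S$, which is \eqref{Jbounds}.

\section{The second factorization}
\label{sec:second}

The diagonal entries of $D_t$ are the eigenvalues of $C_t$, namely the numbers
\begin{equation}
\omega_k\cdot\theta_{tk}\cdot\det(F_{tk})\cdot s^{-2},
\qquad s\text{ a singular value of }F_{tk},\quad k=1,\ldots,q.
\label{eigs}
\end{equation}
Comparing two of them factor by factor, we see that their ratio is at most
\[
\rho=\frac{M_\Q}{m_\Q}\cdot\hat\theta(\T)\cdot\kappa_2(\T)\cdot\kappa_1(\T)^2.
\]
Let $\delta_t$ be the smallest of them, and set
\[
H_t=J_t^T(D_t/\delta_t)J_t,\qquad H=\Diag(H_1,\ldots,H_m),\qquad
\bar D=\Diag(\delta_1I,\ldots,\delta_mI),
\]
where $I$ has order $l-1$. Then $J^TDJ=\bar D^{1/2}H\bar D^{1/2}$, block by
block. The diagonal entries of $D_t/\delta_t$ lie in $[1,\rho]$ and
$\|J_tv\|=\|Sv\|$, so every unit vector $v$ satisfies
\[
0<\tau_{\Q,p}^2\le\|Sv\|^2\le v^TH_tv\le\rho\|Sv\|^2\le\rho\,\sigma_{\Q,p}^2.
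\]
These bounds do not depend on $t$. Hence $H$ is SPD and
$\kappa(H)\le\rho\,\sigma_{\Q,p}^2/\tau_{\Q,p}^2$. This is \eqref{Hbound}, and
the proof of Theorem~\ref{thm:main} is complete.

\section{Remarks on the preconditioner}
\label{sec:precond}

Nothing in this section is needed for Theorem~\ref{thm:main}. Forming $\bar K$
requires no eigenvectors, because every arc of element $t$ simply receives the
weight
\[
\delta_t=\min_k\;\omega_k\theta_{tk}\det(F_{tk})/\|F_{tk}\|^2.
\]

Our $J$ and $D$ differ from those constructed in \cite{BHV}, but the matrix $A$
and the product $J^TDJ=\Diag(S^TC_tS)_{t=1}^m$ are the same. The weight used
there is
\[
\delta_t'=m_\Q\,\alpha_t^2\,\bigl(\min_k\theta_{tk}\bigr)
\bigl(\min_k\det F_{tk}\bigr).
\]
By \eqref{eigs}, the diagonal entries of $D_t/\delta_t'$ lie in
$\kappa_1(\T)^{-2}[1,\rho]$. So Section~\ref{sec:second}, with $\delta_t'$ in
place of $\delta_t$, proves \eqref{Hbound} for exactly the matrices $\bar D$ and
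$H$ of \cite{BHV}.

A small change in the proof removes the quadrature constants from
\eqref{Hbound}, and for $d=2$ it removes $\kappa_2(\T)$ as well. Let $G$ be the
matrix with entries $\int_{T_0}\nabla N_\mu\cdot\nabla N_\nu$ for
$2\le\mu,\nu\le l$. It depends only on the reference element and its shape
functions.

\begin{corollary}
Under Assumptions~$\ref{as:theta}$--$\ref{as:exact}$, the matrices $\bar D$ and
$H$ in Theorem~$\ref{thm:main}$ can be chosen so that
\[
\kappa(H)\le\hat\theta(\T)\,
\min\{\kappa_1(\T)^2\kappa_2(\T),\ \kappa_1(\T)^d\}\;\kappa(G).
\]
This bound is never larger than the one in \eqref{Hbound}.
\end{corollary}

\begin{proof}
Let $W=\Diag(\omega_1I,\ldots,\omega_qI)$, with blocks of order $d$.
Assumption~\ref{as:exact} gives $G=S^TWS$, so the eigenvalues of $G$ lie in
$[m_\Q\tau_{\Q,p}^2,M_\Q\sigma_{\Q,p}^2]$. This proves the last claim.

Now replace $S$ by $W^{1/2}S$ and $C_t$ by $W^{-1/2}C_tW^{-1/2}$, which leaves
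$S^TC_tS$ unchanged, and repeat the argument that follows \eqref{KC}. The
quotient $\sigma_{\Q,p}^2/\tau_{\Q,p}^2$ becomes $\kappa(G)$, and the factor
$\omega_k$ disappears from \eqref{eigs}. We may therefore take
$\rho=\hat\theta(\T)\kappa_1(\T)^2\kappa_2(\T)$. Alternatively,
$\det(F_{tk})s^{-2}$ is a product of $d-1$ singular values of $F_{tk}$ divided
by the remaining one. It thus lies in
$[\alpha_t^{1-d}\beta_t^{-1},\beta_t^{d-1}\alpha_t]$, and we may also take
$\rho=\hat\theta(\T)\kappa_1(\T)^d$.
\end{proof}

\section{Open questions}

Boman, Hendrickson and Vavasis ask what happens when $\theta$ is replaced by an
SPD matrix field $\Theta$, in which case their $D$ is only block diagonal. Under
Assumptions~\ref{as:phi}--\ref{as:exact}, identity \eqref{KC} still holds, with
blocks
\[
\omega_k\det(F_{tk})\,F_{tk}^{-1}\,\Theta(\phi_t(r_k))\,F_{tk}^{-T}
\]
in $C_t$. Our argument then gives both factorizations, with $D$ diagonal, with
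\eqref{Jbounds} unchanged, and with
\[
\kappa(H)\le(\sigma_{\Q,p}/\tau_{\Q,p})^2\max_t\kappa(C_t).
\]
This bound is useful only if the elements are well shaped in the metric
$\Theta^{-1}$, a familiar requirement in anisotropic meshing \cite{KHX}.

We do not settle the question for other meshes. Avron, Shklarski and Toledo
\cite[Example~3]{AST} exhibit flat obtuse triangles whose element matrices have
no uniformly good diagonally dominant approximation. A linear change of
variables turns these into well-shaped triangles with anisotropic conductivity.
A general answer would therefore have to go beyond approximating each element
matrix separately.

\end{document}
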